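# Exact-Score Diffusion SDE Gradients Can Explode Where ODE Gradients Vanish

Claude

*Autonomous unpublished manuscript*

## Abstract

Guided generation differentiates a loss through the sampler of a diffusion model. Blasingame and Liu showed that the continuous adjoint equations of the probability flow ODE and the diffusion SDE differ only by a factor of two. We determine how far this similarity extends to the gradients themselves, when the score is exact and sampling stops at a noise level $\sigma\to0$.

Consider data on $\mathbb R^d$ with finite second moment and information dimension $D$. The factor of two is asymptotically exact for the mean log-determinant of the sampler's Jacobian. For the norm, it does not even predict the sign of the growth rate. For every $D\in(1,d)$ we construct data for which, almost surely, the SDE Jacobian explodes polynomially in $1/\sigma$ while the ODE Jacobian vanishes polynomially. Conversely, the mean growth exponent of the SDE Jacobian never exceeds $\min\{\sqrt D-1,\,d-D\}$. The range $1<D<d$ is therefore sharp, and our SDE exponent is optimal up to a factor depending only on $d$.

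## 1 Introduction

A diffusion model turns Gaussian noise into a sample by solving an ODE or an SDE [2]. To steer it, one can define a loss on the sample and optimize the initial noise or the conditional information. The required gradients solve the continuous adjoint equations [3, 4].

Blasingame and Liu [1] built the AdjointDEIS solvers for these equations. They showed that the adjoint of the diffusion SDE is itself an ODE, obtained from the adjoint of the probability flow by doubling one term. One family of solvers thus serves both samplers. Their reason for including the SDE is that it contracts discrepancies between distributions, which the ODE preserves [5].

Their convergence theorem assumes that the noise prediction is uniformly Lipschitz down to time zero. An exact score for data without a density cannot satisfy this, so one stops at a small positive time. One might hope that the SDE gradient is then at least as well behaved as the ODE gradient. For Gaussian data it is: after rescaling, the SDE Jacobian is the square of the ODE Jacobian. We show that no such comparison holds in general.

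### 1.1 Contributions

All results concern exact scores and data with finite second moment and information dimension $D$.

First, we bound the growth of both gradients in terms of $D$. A supermartingale removes the factor of two from Grönwall's estimate for the SDE. Next, for every $D\in(1,d)$, we construct data on which the SDE Jacobian explodes and the ODE Jacobian vanishes along almost every trajectory. This already happens in the plane. Together, the results identify the dimensions $D$ that permit almost sure polynomial explosion. For fixed $d$, they also identify its worst rate up to a constant.

### 1.2 Diffusion Models

Let $\mu$ be the data distribution and $p_t$ the law of $\alpha_tx_0+\sigma_t\epsilon$, with $x_0\sim\mu$ and $\epsilon\sim\mathcal N(0,I)$ independent. We use a variance preserving schedule, smooth on $(0,T]$, with $\alpha_T>0$ and $\sigma_t$ strictly increasing from $\sigma_0=0$. Its drift and diffusion coefficients are $f$ and $g$. The exact noise prediction is $\epsilon^*=-\sigma_t\nabla\log p_t$.

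Both samplers start from $x_T\sim p_T$ and solve

$$dx_t=\Big[f(t)x_t+\kappa\frac{g^2(t)}{2\sigma_t}\epsilon^*(x_t,t)\Big]dt+(\kappa-1)g(t)\,d\bar w_t \tag{1.1}$$

backwards in time. The ODE has $\kappa=1$ and the SDE has $\kappa=2$.

The *information dimension* [6] of $\mu$ is

$$D=\lim_{B\to\infty}\frac{\operatorname{Ent}(\lfloor Bx_0\rfloor)}{\log B}\in[0,d],$$

where $\operatorname{Ent}$ is Shannon entropy. We assume throughout that this limit exists and that $\mathbb E|x_0|^2<\infty$.

## 2 Growth of Adjoint Diffusion ODEs

**Problem statement.** Stop (1.1) at $t>0$ and evaluate a loss $\mathcal L(x_t)$. The adjoint state solves

$$a_x(t)=\nabla\mathcal L(x_t),\qquad \frac{da_x}{du}=-f(u)a_x-\kappa\frac{g^2(u)}{2\sigma_u}\nabla\epsilon^*(x_u,u)^\top a_x .$$

Thus $a_x(T)=(J_t^\kappa)^\top\nabla\mathcal L(x_t)$, where $J^\kappa_t=\partial x_t/\partial x_T$ with the Wiener path held fixed. This is the quantity that AdjointDEIS approximates. The operator norm $\|J_t^\kappa\|$ is the largest gradient produced by a 1-Lipschitz loss. We study the exponents

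$$\underline\chi_\kappa=\liminf_{t\to0}\frac{\log\|J^\kappa_t\|}{\log(1/\sigma_t)},\qquad 
\overline\chi_\kappa=\limsup_{t\to0}\frac{\log\|J^\kappa_t\|}{\log(1/\sigma_t)},\qquad
\chi_\kappa^{\rm mean}=\limsup_{t\to0}\frac{\mathbb E\log\|J^\kappa_t\|}{\log(1/\sigma_t)}.$$

Standard identities for Gaussian channels give a baseline.

**Proposition 2.1 (Volume and Grönwall bounds).** *For $\kappa=1,2$,*

$$\lim_{t\to0}\frac{\mathbb E\log\det J^\kappa_t}{\log(1/\sigma_t)}=-\kappa(d-D),\qquad \mathbb E\,\underline\chi_\kappa\le\chi^{\rm mean}_\kappa\le\kappa(\sqrt D-1).$$

The proof is in Appendix A. On average, the SDE contracts volumes exactly twice as fast as the ODE. When $d=1$, the determinant is the whole Jacobian.

## 3 Growth of Adjoint Diffusion SDEs

For $D>1$, the factor of two in the Grönwall bound can be removed.

**Theorem 3.1 (Upper bound).** *The diffusion SDE satisfies*

$$\chi^{\rm mean}_2\le\min\{\sqrt D-1,\ d-D\}.$$

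The proof is in Appendix A. The bound is positive exactly when $1<D<d$. Our main result shows that explosion occurs throughout this range, even when the ODE gradient tends to zero.

**Theorem 3.2 (Exploding SDE gradients with vanishing ODE gradients).** *There is an absolute constant $c>0$ such that, for every $d\ge2$ and $D\in(1,d)$, some distribution on $\mathbb R^d$ with exponential tails and information dimension $D$ satisfies, almost surely,*

$$\underline\chi_2\ge c\,\frac{(D-1)(d-D)}{(d-1)^2},\qquad \overline\chi_1\le-c\,\frac{(D-1)(d-D)}{(d-1)^2}.$$

*When $d=2$, its noise prediction $\epsilon^*(\cdot,t)$ is globally $O(1/\sigma_t)$-Lipschitz as $t\to0$, with a constant depending on $D$.*

The proof occupies Appendices B–D. *N.B.*, the order $1/\sigma_t$ is that of a single point mass. Also, $p_T$ is positive everywhere, so the almost sure conclusions hold equally for $x_T\sim\mathcal N(0,I)$.

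Since $\min\{D-1,d-D\}\le2(D-1)(d-D)/(d-1)$ on $(1,d)$, the preceding results combine as follows.

**Corollary 3.3.** *Data of information dimension $D$ with $\underline\chi_2>0$ almost surely exist if and only if $1<D<d$. In this range, the SDE exponent in Theorem 3.2 is optimal up to a factor $O(d)$, uniformly in $D$.*

### 3.1 Constructing the Data

Fine stripes in the density multiply one component of a tangent vector by a random number of mean one. For the ODE, this number is determined by where the sample lands. For the SDE it has additional randomness, and its conditional mean is the ODE multiplier.

The next, finer layer of stripes can depend on the landing position. We orient it so that it projects onto the direction of the ODE vector. This increases the expected logarithm of the length of the SDE vector. After many such rounds, we instead contract along the ODE vector. The ODE vector collapses, while the fluctuation of the SDE vector around it survives.

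Repeating this at infinitely many scales gives polynomial rates. We set $D$ by inserting ranges of scales at which the data look one-dimensional or two-dimensional.

### 3.2 Conditional Information

The separation also affects the simplest form of conditioning, in which $z$ translates the data.

**Corollary 3.4.** *Take $\mu$ from Theorem 3.2, let the data given $z$ be $x_0+z$, and let $\mathcal L(x)=\langle b,x\rangle$. At $z=0$, the following hold almost surely.*

1. *For the ODE and every $b$, we have $a_x(T)\to0$ and $a_z(T)\to b$ as $t\to0$.*
2. *For the SDE and Lebesgue-almost every $b$, both $|a_x(T)|$ and $|a_z(T)|$ grow at least polynomially in $1/\sigma_t$ along the cutoffs $\sigma_t=2^{-k}$.*

Here $a_z(T)$ is the gradient with respect to $z$. The proof is in Appendix D.4.

## 4 Related Work

The closest comparisons of the two samplers are the factor of two in [1] and the contraction in Kullback–Leibler divergence in [5]. Our examples are consistent with both. They show that neither yields a comparison of the sizes of pathwise gradients.

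Derivative bounds for these flows are known under convexity or smoothness assumptions. See Kim and Milman [7], Neeman [8] and Stéphanovitch [9] for the ODE, and Mikulincer and Shenfeld [10] for the stochastic flow. On the negative side, Sarkar [11] computes the amplification of ODE trajectories near boundaries between modes. Cont [12] gives an example with no regular Lagrangian flow from time zero. Theorem 3.2 instead gives unbounded growth on almost every SDE trajectory, together with decay for the ODE.

Le Jan [13] and Baxendale and Harris [14] computed the Lyapunov exponents of isotropic Brownian flows. In the potential case, the top exponent is negative in dimensions two and three. Our planar construction uses stripes that are adapted to coarser scales.

The proofs borrow several tools. The Itô equation for the Hessian comes from stochastic localization [15], and the link between estimation error and dimension from [16–18]. The data are variants of Riesz products [19]. Nesting stripes is the lamination idea of convex integration, as used in [20].

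## 5 Conclusion

The ODE and SDE adjoints can share a solver and still have opposite limiting behavior. For exact scores, almost sure polynomial explosion of the SDE Jacobian is possible precisely at information dimensions strictly between $1$ and $d$. At each such dimension it can coexist with polynomial decay of the ODE Jacobian.

**Limitations.** We analyze the continuous adjoint, not a solver with a fixed number of steps or a trained network. The examples are synthetic and $c$ is not explicit. The upper bounds are in expectation, and we do not determine the optimal dependence on $d$.

**Broader Impact.** Adjoint gradients are used to attack recognition systems and to test their robustness. Our results suggest repeating such tests with different samplers and stopping times.

---

**Organization of the appendix.** Appendix A proves the upper bounds. Appendix B builds a periodic density that expands SDE tangent vectors and contracts ODE tangent vectors. Appendix C places periodic densities at successive scales. Appendix D completes the construction.

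## A Proofs of Proposition 2.1 and Theorem 3.1

### A.1 Change of Variables

Put $s=\sigma_t^2/\alpha_t^2$ and $y_s=x_t/\alpha_t$, and let $S$ correspond to $t=T$. Write $P_s$ for convolution with $\mathcal N(0,sI)$ and $H_s=\nabla^2\log P_s\mu$.

The ODE becomes $dy_s/ds=-\frac12\nabla\log P_s\mu(y_s)$. The SDE path has the law of $x_0+W_s$, with $W$ an independent Brownian motion. In both cases $y_s\sim P_s\mu$.

For $s\le s'$ define

$$\partial_sG(s,s')=-\tfrac\kappa2H_s(y_s)G(s,s'),\qquad G(s',s')=I. \tag{A.1}$$

Then $J^\kappa_t=(\alpha_t/\alpha_T)G(s,S)$ and $\log(1/\sigma_t)=\frac12\log(1/s)+o(1)$. Moreover,

$$K_s:=H_s+I/s=s^{-2}\operatorname{Cov}(x_0\mid x_0+W_s=\cdot\,)\succeq0,$$

and hence

$$|G(s,s')v|\ge(s/s')^{\kappa/2}|v|. \tag{A.2}$$

Let $k(s)=\mathbb E\operatorname{tr}K_s(y_s)$, so that $0\le sk(s)\le d$. Let $\mathcal I(s)$ be the mutual information between $x_0$ and $x_0+W_s$. The first and second derivative formulas of [16, 17] read

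$$\mathcal I'(s)=-\tfrac12k(s),\qquad k'(s)=\mathbb E\|K_s\|_F^2-2k(s)/s.$$

Put $Z=\lfloor x_0/\sqrt s\rfloor$. Second moment bounds show that the conditional entropy of $Z$ given $x_0+W_s$ is $O(1)$. The same holds for the conditional information between $x_0$ and $x_0+W_s$ given $Z$. Thus $\mathcal I(s)=\operatorname{Ent}(Z)+O(1)$. Integration by parts gives

$$\int_s^Sr\,\mathbb E\|K_r\|_F^2\,dr=\int_s^Sk(r)\,dr+O(1)=(D+o(1))\log\frac1s. \tag{A.3}$$

By Cauchy–Schwarz, and by expanding $H_r=K_r-I/r$,

$$\int_s^S\mathbb E\|K_r\|\,dr\le(\sqrt D+o(1))\log\frac1s,\qquad \int_s^Sr\,\mathbb E\|H_r\|_F^2\,dr=(d-D+o(1))\log\frac1s. \tag{A.4}$$

### A.2 Proof of Proposition 2.1

Equation (A.1) gives

$$\log\det G(s,S)=\frac\kappa2\int_s^S\Big(\operatorname{tr}K_r-\frac dr\Big)dr,\qquad\log\|G(s,S)\|\le\frac\kappa2\int_s^S\Big(\|K_r\|-\frac1r\Big)dr.$$

Take expectations and use (A.3) and (A.4). The inequality $\mathbb E\underline\chi_\kappa\le\chi_\kappa^{\rm mean}$ is Fatou's lemma, which applies by (A.2). ∎

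### A.3 Proof of Theorem 3.1

The average of $\log|Ge|$ over unit vectors $e$ is at least $\log\|G\|-C_d$. It therefore suffices to bound $v=G(s,S)e$ uniformly in $e$.

Use the time $\tau=S-s$, and write $\simeq$ for equality up to the differential of a local martingale. Differentiating the equation for $\log P_s\mu$ twice gives

$$\big(\partial_\tau+\tfrac12\Delta+\nabla\log P_s\mu\cdot\nabla\big)H=-H^2.$$

Thus $dH\simeq-H^2d\tau$ along the SDE. Since $dv=Hv\,d\tau$,

$$d(v^\top Hv)\simeq|Hv|^2d\tau,\qquad d(v^\top Kv)\simeq|Kv|^2d\tau. \tag{A.5}$$

**First bound.** We have $|Kv|^2\le\|K\|\,v^\top Kv$. Therefore $v^\top Kv\,\exp(-\int_s^S\|K_r\|dr)$ is a nonnegative supermartingale, with initial mean at most $d/S$. Its supremum $Y$ satisfies $\mathbb P(Y>u)\le d/(Su)$, so $\log^+Y$ is integrable.

Integrating $d(|v|^2/s^2)=2s^{-2}v^\top Kv\,d\tau$ yields

$$|v|^2\le s\,(1/S+2Y)\exp\int_s^S\|K_r\|\,dr .$$

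By (A.4), $\chi_2^{\rm mean}\le\sqrt D-1$.

**Second bound.** Put $u=v/|v|$ and $a=u^\top Hu$. By (A.5),

$$d(\log|v|+sa)\simeq s\,(|Hu|^2-2a^2)\,d\tau .$$

Symmetry of $H$ gives $|Hu|^2-a^2\le\frac12\|H\|_F^2$. Hence

$$\log|v|+sa-\tfrac12\int_s^Sr\|H_r\|_F^2\,dr$$

is a local supermartingale. On each compact subinterval of $(0,S]$ it has an integrable lower bound, by (A.2) and $sa\ge-1$. It is therefore a supermartingale, and

$$\mathbb E\log|v|\le1+d+\tfrac12\int_s^Sr\,\mathbb E\|H_r\|_F^2\,dr.$$

By (A.4), $\chi_2^{\rm mean}\le d-D$. ∎

## B Periodic Densities

Until Appendix D.3 we work in the plane. A *pattern* is a smooth, positive, $\mathbb Z^2$-periodic function $\Theta$ of mean one. It is *polynomial* if it is a trigonometric polynomial. Every spatial derivative of $\log P_s\Theta$ is $O(e^{-s})$. Write $H^\Theta_s=\nabla^2\log P_s\Theta$.

Draw a phase $\theta$ with density $\Theta$ on the torus. The *model path* starts at $y_0=\theta$. It solves $dy_s/ds=-\frac12\nabla\log P_s\Theta(y_s)$ if $\kappa=1$, and equals $\theta+W_s$ if $\kappa=2$.

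Let $A_\kappa(\Theta)$ be the matrix $G(0,\infty)$ given by (A.1) along this path, with $H^\Theta$ in place of $H$. This matrix and its inverse are bounded by a constant depending on $\Theta$. The matrix $A_1(\Theta)$ is a continuous function of $\theta$.

### B.1 Stripes

Let $\varphi(x)=1+\frac12\cos2\pi x$. For $\Theta(x)=\varphi(k\cdot x)$ with $k\in\mathbb Z^2\setminus\{0\}$, put $n=k/|k|$. Then

$$A_\kappa(\Theta)=I+(\xi_\kappa-1)nn^\top. \tag{B.1}$$

Here $\xi_\kappa=\exp(\frac\kappa2\int_0^\infty h\,ds)$, where $h=(\log P_s\varphi)''$ is evaluated along the one-dimensional model path started at $\vartheta=k\cdot\theta \bmod 1$. The phase $\vartheta$ has density $\varphi$, and the law of $(\vartheta,\xi_1,\xi_2)$ does not depend on $k$.

**Lemma B.1.** *The variables $\log\xi_\kappa$ are bounded, and*

$$\xi_1=1/\varphi(\vartheta)=\mathbb E[\xi_2\mid\vartheta],\qquad\mathbb E\xi_1=1,\qquad\mathbb E\log\xi_2<\mathbb E\log\xi_1<0.$$

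*Proof.* Boundedness follows from $h=O(e^{-s})$. Put $F=P_s\varphi$. Along the ODE, $\frac d{ds}\log F=h/2$, which gives the formula for $\xi_1$ and its mean.

Direct differentiation shows that $(\partial_s+\frac12\partial_x^2+h)(1/F)=0$. Hence $\exp(\int_0^sh)/F$ is a bounded martingale along $\vartheta+W_s$. It starts at $1/\varphi(\vartheta)$ and converges to $\xi_2$.

Finally, $h(s,0)<0<h(s,\frac12)$ for all $s$. With positive probability, Brownian motion moves quickly to either of these points and stays nearby for a long time. Thus $\xi_2$ is nonconstant given $\vartheta$. Both inequalities follow from the strict form of Jensen's inequality. ∎

### B.2 Nesting Stripes

A *program* has a random seed and finitely many steps, and starts from $M_1=M_2=I$. Each step draws an independent copy of $(\vartheta,\xi_1,\xi_2)$ and multiplies $M_\kappa$ on the left by the matrix (B.1). The unit normal $n$ may be any measurable function of the seed and the earlier phases $\vartheta$.

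We say that random invertible matrices *converge with logarithmic moments* if they converge in law and the variables $\log^+\|A\|+\log^+\|A^{-1}\|$ are uniformly integrable. This convergence of laws is metrizable.

**Lemma B.2.** *For every program there is a sequence of polynomial patterns whose matrices $A_\kappa$ converge to its outputs $M_\kappa$ with logarithmic moments, for both $\kappa$.*

*Proof.* **Two scales.** Let $\Theta$ be a polynomial pattern. Let $\Psi(x,z)$ be a positive trigonometric polynomial with mean one in $z$. For large integers $M$, the function $\Theta_M(x)=\Theta(x)\Psi(x,Mx)$ is a polynomial pattern.

Put $\tau=M^2s$. The Fourier modes of $\Theta(x)\Psi(x,z)$ with zero frequency in $z$ sum to $\Theta$. A mode with frequencies $(l,k)$, $k\ne0$, is damped by

$$e^{-2\pi^2\tau|k+l/M|^2}=e^{-2\pi^2\tau|k|^2}+O(e^{-2\tau}/M).$$

Since also $P_s\Theta=\Theta+O(\tau/M^2)$, we obtain

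$$P_s\Theta_M(y)=P_s\Theta(y)\,\big[(P_\tau\Psi(y,\cdot))(z)+E(y,z)\big]_{z=My},\qquad\|E\|_{C^2}=O(e^{-\tau}/M).$$

Consequently,

$$\nabla\log P_s\Theta_M(y)=\nabla\log P_s\Theta(y)+M(\nabla\log P_\tau\Psi(y,\cdot))(My)+O(e^{-\tau}),$$

$$H_s^{\Theta_M}(y)=H_s^\Theta(y)+M^2H_\tau^{\Psi(y,\cdot)}(My)+O(Me^{-\tau}).$$

In particular, $\int_0^\infty\sup_y\|H_s^{\Theta_M}\|\,ds$ is bounded uniformly in $M$.

As $M\to\infty$, the pair $(\theta,M\theta)$ converges in law to the density $\Theta(x)\Psi(x,z)$. The processes $W$ and $MW_{\cdot/M^2}$ become independent.

Fix $R$. On $s\le R/M^2$, the path stays within $o(1)$ of $\theta$ in probability, and $My$ follows the model path of $\Psi(\theta,\cdot)$ up to $o(1)$. On $s\ge R/M^2$, the fast terms contribute $O(e^{-R})$ to the integrated Hessian and $O(1/M)$ to the ODE displacement. Letting $M\to\infty$ and then $R\to\infty$ gives

$$A_\kappa(\Theta_M)\longrightarrow A_\kappa(\Psi(\theta,\cdot))\,A_\kappa(\Theta), \tag{B.2}$$

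where the factors are conditionally independent given $\theta\sim\Theta$.

**Branching.** Take a measurable partition $E_1,\dots,E_m$ of the torus and polynomial patterns $\Psi_1,\dots,\Psi_m$. Apply (B.2) to $\Psi(x,z)=\sum_i\psi_i(x)\Psi_i(z)$, where the $\psi_i$ are Fejér means of $1_{E_i}$ of a common order.

On the convex hull of the $\Psi_i$, the matrices $A_\kappa^{\pm1}$ are uniformly bounded and their laws vary continuously. As the order grows, the limit is therefore $A_\kappa(\Psi_i)A_\kappa(\Theta)$ on the event $\theta\in E_i$.

**Induction.** Approximate the normals of the program in probability by normals of rational slope that depend only on finite partitions of the seed and phases. The outputs stay in a fixed compact set of invertible matrices, so they converge with logarithmic moments. The program is now a finite tree.

Apply the branching step from the leaves to the root, taking a diagonal sequence at each level. Each program step uses a stripe pattern for $\Theta$. The seed uses $\Theta\equiv1$. ∎

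### B.3 A Pattern That Separates the Samplers

A *squeeze towards $u$* consists of $R$ steps with normal $u^\perp$. By Lemma B.1 and Hoeffding's inequality, both of its matrices are within $e^{-cR}$ of $uu^\top$, except with probability $O(e^{-cR})$.

**Proposition B.3.** *There is a pattern $\Phi$ with*

$$\inf_{|v|=1}\mathbb E\log|A_2(\Phi)v|\ge2,\qquad\mathbb E\log\|A_1(\Phi)\|\le-2.$$

*Proof.* Fix a small $\beta>0$ and consider the following program.

1. Draw a uniform unit vector $u$ and squeeze towards it.
2. Repeat the following round $m$ times. Take one step whose normal is $u$ rotated by the angle $\arccos\sqrt\beta$. Let $w_\kappa$ be the image of $u$ under this step. Replace $u$ by $w_1/|w_1|$ and squeeze towards it.
3. Take $\ell$ steps whose normal is $u$ rotated by $45^\circ$. Let $w_\kappa$ now be the image of $u$ under these steps.
4. Take $Q$ steps with normal $w_1/|w_1|$.

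These choices are allowed because $\xi_1$ is a function of $\vartheta$.

First replace each squeeze by the exact projection. In part 2, each round then multiplies $\|M_1\|$ by $|w_1|\le C$. It multiplies $\|M_2\|$ by

$$\zeta=\frac{\langle w_2,w_1\rangle}{|w_1|}=\frac{1-\beta+\beta\xi_1\xi_2}{\sqrt{1-\beta+\beta\xi_1^2}}.$$

Lemma B.1 gives $\mathbb E\xi_1\xi_2=\mathbb E\xi_1^2$. For $\beta$ small, it follows that

$$\gamma:=\mathbb E\log\zeta=\tfrac\beta2\operatorname{Var}\xi_1+O(\beta^2)>0.$$

After part 3, the vectors $w_1,w_2$ are parallel only if the two products of $\ell$ multipliers agree. The probability $\pi_\ell$ of this event tends to zero, by the law of large numbers and $\mathbb E\log\xi_2<\mathbb E\log\xi_1$.

Part 4 preserves the component of $w_2$ perpendicular to $w_1$. Thus parts 3 and 4 together multiply $\|M_2\|$ by at least

$$\max\big\{|\det(w_1,w_2)|/|w_1|,\ e^{-C(Q+\ell)}\big\}.$$

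By dominated convergence, the expected logarithm of this factor is at least $-(C\pi_\ell+o(1))Q$ as $Q\to\infty$. Part 4 also multiplies $w_1$ by a product of $Q$ copies of $\xi_1$. Hence

$$\mathbb E\log\|M_2\|\ge\gamma m-(C\pi_\ell+o(1))Q,\qquad\mathbb E\log\|M_1\|\le C(m+\ell)+Q\,\mathbb E\log\xi_1.$$

Choose $\varepsilon>0$ with $C\varepsilon<|\mathbb E\log\xi_1|$, then $\ell$ with $C\pi_\ell<\gamma\varepsilon$. Set $m=\lfloor\varepsilon Q\rfloor$. For $Q$ large, the first expectation exceeds $4$ and the second is below $-4$.

Now fix $m,\ell,Q$ and restore the squeezes. With exact projections, the output norms lie in a compact subset of $(0,\infty)$. With squeezes, the outputs differ from those by $O(e^{-cR})$, outside an event of probability $O(e^{-cR})$. On that event their log-norms are $O(R)$. Both strict inequalities therefore persist for large $R$.

The law of $M_2$ is invariant under conjugation by rotations, and the circular mean of $\log|\cos|$ is $-\log2$. So $\mathbb E\log|M_2v|>4-\log2$ for every unit $v$.

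Finally apply Lemma B.2. The convergence is uniform in $v$, because the functions $A\mapsto\log|Av|$ are equicontinuous on compact sets and have a common logarithmic envelope. ∎

**Lemma B.4.** *For each $\eta>0$ there are a pattern $\Sigma$ and $\delta\in(0,1)$ such that, for every unit $v$,*

$$\mathbb P\big(|\langle e_2,A_2(\Sigma)v\rangle|\ge2\delta,\ \|A_2(\Sigma)\|\le2\big)\ge1-\eta.$$

*Proof.* For a uniform unit vector $u$ and small $\delta$, we have $|\langle e_2,u\rangle\langle u,v\rangle|\ge3\delta$ with probability at least $1-\eta/2$, uniformly in $v$. Apply Lemma B.2 to a long squeeze towards $u$. This gives $\Sigma$ such that $A_2(\Sigma)$ can be coupled to lie within $\delta$ of $uu^\top$ with probability at least $1-\eta/2$. ∎

## C Infinitely Many Scales

### C.1 Separation of Scales

**Lemma C.1.** *Let $\Theta$ be a pattern whose logarithm is $\Lambda$-Lipschitz and has oscillation at most $N$, where $N\ge1$. Let $\rho=g\Theta\omega$, where $\log g$ is $a$-Lipschitz and $\omega$ is a nonzero, locally finite, $r\mathbb Z^2$-periodic measure. Put*

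$$\varepsilon=a\sqrt s+r/\sqrt s+r\Lambda.$$

*There are absolute constants $c,C$ such that, if $\varepsilon\le cN^{-3}$, then everywhere*

$$\sqrt s\,\Big|\nabla\log\frac{P_s\rho}{P_s\Theta}\Big|+s\,\Big\|\nabla^2\log\frac{P_s\rho}{P_s\Theta}\Big\|\le CN^3\varepsilon,$$

$$s|\nabla\log P_s\rho|^2+s\|\nabla^2\log P_s\rho\|\le CN.$$

*Proof.* Translate and rescale so that the point of evaluation is $0$ and $s=1$. Normalize so that $g(0)=1$ and $\omega$ gives mass $r^2$ to each period cell. The gradient and Hessian of $\log P_1\rho$ are the mean, and the covariance minus $I$, of the probability measure proportional to $e^{-|x|^2/2}\rho$.

The corresponding measure $\pi$ for $\Theta$ is at most $e^N$ times the standard Gaussian. Hence

$$\int(1+|x|)^ke^{C\varepsilon(1+|x|)}\,d\pi\le C'N^{k/2},\qquad k\le3.$$

Let $q$ be a monomial of degree at most two, and let $x,x'$ lie in one period cell. Then

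$$\big|(qg\Theta)(x')e^{-|x'|^2/2}-(q\Theta)(x)e^{-|x|^2/2}\big|\le C\varepsilon(1+|x|)^3e^{C\varepsilon(1+|x|)}\Theta(x)e^{-|x|^2/2}.$$

Average over $x'$ using $\omega$, and integrate over $x$. The unnormalized moments of order at most two differ by at most $C\varepsilon N^{3/2}\int\Theta e^{-|x|^2/2}$. Normalizing gives the first estimate. The second follows from it and $\int|x|^2d\pi\le CN$. ∎

### C.2 The Product Measure

Take patterns $\Theta_j$, $j\ge1$, and put $N_j=1+\operatorname{osc}\log\Theta_j$. Take integers $\Lambda_j\ge\max\{1,\operatorname{Lip}\log\Theta_j\}$ and $L_j$. We require $L_j,L_{j+1}\ge C_0N_j^3$, for a large absolute constant $C_0$.

Stage $j$ is *idle* if $\Theta_j\equiv1$. Otherwise it is *active*, and we require $L_j=L_{j+1}$. We call this common value $L$ the *separation* of the stage. Define

$$B_1=L_1^2,\qquad B_{j+1}=B_j\Lambda_jL_{j+1}^2,\qquad s_j=(L_j/B_j)^2,\qquad F_j(x)=e^{-|x|}\prod_{i<j}\Theta_i(B_ix).$$

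Each $F_j/\int F_j$ gives the unit square at $k\in\mathbb Z^2$ mass comparable to $e^{-|k|}$. These densities therefore have a weak limit point $\mu$, which has exponential tails. For every $j$, the measure $\mu/F_j$ is $B_j^{-1}\mathbb Z^2$-periodic, and $\operatorname{Lip}\log F_j\le2B_j/L_j^2$.

Stage $j$ covers the times $[s_{j+1},s_j]$, and its matrix is $G_j=G(s_{j+1},s_j)$. In *stage units*, lengths are multiplied by $B_j$ and times by $B_j^2$. Lemma C.1 then applies with

$$\Theta=\Theta_j,\qquad a=2/L_j^2,\qquad r=1/(\Lambda_jL_{j+1}^2),\qquad(\Lambda_jL_{j+1})^{-2}\le s\le L_j^2.$$

For an idle stage we may take $\Lambda=0$ in the lemma, whatever the value of $\Lambda_j$. Integrating over the stage gives

$$\text{idle: }\int\sup_y\|H_s\|\,ds\le1,\qquad\text{active: }\int\sup_y\|H_s-H_s^{\Theta_j}\|\,ds\le\frac{CN_j^3\log(\Lambda_jL)}L. \tag{C.1}$$

We need three further facts about an active stage.

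**Phases.** Let $\theta_j=B_jy_0\bmod\mathbb Z^2$, with $y_0$ in the original units. For the ODE, let $\mathcal F_j$ be generated by $\lfloor B_jy_0\rfloor$. For the SDE, let $\mathcal F_j=\sigma(y_s:s\ge s_j)$. In both cases, each cell $E$ of the $r$-grid on the torus satisfies

$$\mathbb P(\theta_j\in E\mid\mathcal F_j)=(1+O(1/L))\int_E\Theta_j. \tag{C.2}$$

Indeed, $\omega$ gives all cells equal mass, and $\log\Theta_j$ varies by $O(L^{-2})$ on a cell. For the ODE, the remaining weight is $g$, which is constant up to a factor $1+O(L^{-2})$ on a unit square. For the SDE, conditioned on $y_{L^2}=y$ in stage units, the remaining weight is

$$\sum_{k\in\mathbb Z^2}g(k+\theta)e^{-|k+\theta-y|^2/2L^2}.$$

Under the normalized summands, $|k+\theta-y|$ has mean $O(L)$. The logarithm of the sum is therefore $O(1/L)$-Lipschitz in $\theta$. This proves (C.2).

**SDE paths.** Given $\mathcal F_j$, the path is a Brownian bridge. In stage units,

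$$y_s=y_0+W_s+sV,\qquad V=\frac{y_{L^2}-y_0-W_{L^2}}{L^2},\qquad\mathbb E[|V|\mid\mathcal F_j]\le\frac CL, \tag{C.3}$$

where $W$ is a Brownian motion independent of $y_0$ and $\mathcal F_j$.

**ODE paths.** In the original units, the speed in stage $i$ is at most $C\sqrt{N_i/s}$. We have $N_is_i\le s_{i-1}$ and $N_{j+1}\le L$. Summing over $i>j$ shows that $y_0=\lim_{s\to0}y_s$ exists, and hence has law $\mu$. It also gives

$$B_j|y_{s_{j+1}}-y_0|\le CB_j\sqrt{Ls_{j+1}}=\frac C{\Lambda_j\sqrt L}. \tag{C.4}$$

**Lemma C.2.** *Fix the pattern $\Theta$ and the integer $\Lambda_j$ of an active stage, and let $L\to\infty$. The following hold uniformly in the other stages and in the conditioning.*

1. *The matrices $G_j^{\pm1}$ stay bounded.*
2. *For the ODE, $G_j-A_1(\Theta)\to0$ uniformly, with $A_1(\Theta)$ evaluated at $\theta_j$.*
3. *For the SDE, the law of $G_j$ given $\mathcal F_j$ converges to that of $A_2(\Theta)$.*

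*Proof.* The first claim follows from (C.1) and $H^\Theta_s=O(e^{-s})$. The same bounds let us replace $H$ by $H^\Theta$ at cost $o(1)$, and discard the times $s>R$ at cost $O(e^{-R})$. The lower endpoint of the stage tends to zero.

For $s\le R$, the ODE path approaches the model path by (C.4), the gradient estimate in Lemma C.1 and Grönwall's inequality. The SDE path modulo $\mathbb Z^2$ converges in law to the model path by (C.2) and (C.3). Let $L\to\infty$ and then $R\to\infty$. ∎

### C.3 Thin Stripes

To lower the dimension, we need a long stage at which the data look like vertical lines. For large $N$, put $w=e^{-N}$ and

$$\Theta(x)=w+(1-w)\sum_{k\in\mathbb Z}\phi_{w^2}(x_1-k),\qquad\Lambda_j=\lceil Ne^N\rceil,\qquad L=L_*:=\lceil e^{N^{2/3}}\rceil,$$

where $\phi_u$ is the density of $\mathcal N(0,u)$. Direct estimates give

$$N_j=O(N),\qquad\operatorname{Lip}\log\Theta=O(\sqrt N/w),\qquad\int\Theta\log\Theta=N+O(1).$$

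These choices are therefore admissible. We call this the *thin stage*.

**Lemma C.3.** *As $N\to\infty$, the thin stage has the following properties, uniformly in the other stages and in the conditioning.*

1. *For the ODE, $\log\|G_j\|$ is at most an $\mathcal F_{j+1}$-measurable variable of size $O(N^2)$ and conditional mean $O(\sqrt N)$ given $\mathcal F_j$.*
2. *For the SDE, $|e_2^\top G_j-e_2^\top|=o(1)$ with conditional probability $1-o(1)$ given $\mathcal F_j$.*

*Proof.* Work in stage units. Write $H^\Theta_s=\operatorname{diag}(h,0)$, $u=s+w^2$ and $u_*=N^{-1/2}/16$. Call a path *centered* if, for some integer $k$, its offset $z=(y_s)_1-k$ satisfies $|z|\le N^{1/4}\sqrt u$ at all times of the stage with $u\le u_*$.

In this region $|z|\le1/4$. Write $P_s\Theta=(1-w)\phi_u(z)(1+E)$, where

$$E=\frac w{(1-w)\phi_u(z)}+\sum_{l\ne0}e^{-(l^2-2lz)/2u}.$$

We have $u^{i/2}|\partial_z^iE|\le e^{-\sqrt N}$ for $i=0,1,2$. Hence, in this region,

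$$h\le0,\qquad\partial_1\log P_s\Theta=-z/u+O(e^{-\sqrt N}/\sqrt u). \tag{C.5}$$

For $u\le1$, view $P_s\Theta$ as the convolution of $\phi_u$ with a mixture of Lebesgue measure and counting measure on $\mathbb Z$. Each component has bounded posterior second moment about the observation, so $h\le C/u^2$ everywhere. For $u\ge1$ we have $|h|\le Ce^{-u}$. On a centered path, it follows that $\int h^+ds\le C\sqrt N$.

By (C.1), the propagators of both $H$ and $H^\Theta$ along a centered path have norm at most $e^{C\sqrt N}$ on every subinterval. Duhamel's formula gives

$$\big\|G_j-\operatorname{diag}(e^{\frac\kappa2\int h},1)\big\|\le Ce^{2C\sqrt N}N^4/L_*=o(1). \tag{C.6}$$

It remains to show that most paths are centered. By (C.2), outside conditional probability $O(e^{-N^{1/4}/4})$, the whole grid cell of $\theta_j$ has first coordinate within $N^{1/8}w$ of an integer. This event is determined by the cell.

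Consider the ODE on this event. By (C.4), $|z|/\sqrt u\le2N^{1/8}$ at the lower endpoint of the stage. While the path remains in the region above, (C.5) and Lemma C.1 give

$$\frac d{ds}\frac z{\sqrt u}=O(e^{-\sqrt N}/s).$$

The integral of this error over the stage is $o(1)$, so the path is centered and $\log\|G_j\|\le C\sqrt N$. Off the event, $\|H_s\|\le CN/s$ gives $\log\|G_j\|\le CN^2$. This proves the first claim.

For the SDE, a union bound over $O(N)$ dyadic intervals shows that $|W_s|\le\frac14N^{1/4}\sqrt{s+w^2}$ for all $s\le1$, with probability $1-o(1)$. By (C.3), the path is centered with conditional probability $1-o(1)$. Now apply (C.6). ∎

## D Proofs of Theorem 3.2 and Corollary 3.4

### D.1 Growth Along a Cycle

Let $d=2$. Take $\Phi$ from Proposition B.3 and an admissible integer $\Lambda_\Phi$. By Lemma C.2 and (C.2), there is a separation $L_\Phi$ for which every stage with pattern $\Phi$ has two properties:

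- For the SDE, $\mathbb E[\log|G_jv|\mid\mathcal F_j]\ge1$ for every $\mathcal F_j$-measurable unit vector $v$.
- For the ODE, $\log\|G_j\|$ is at most a bounded $\mathcal F_{j+1}$-measurable variable of conditional mean at most $-1$.

For the second property, use the supremum of $\log\|A_1(\Phi)\|+\frac12$ over the grid cell of $\theta_j$. The number $\ell_\Phi=\log(\Lambda_\Phi L_\Phi^2)$ is an absolute constant.

Fix $D\in(1,2)$. Take $\Sigma$ and $\delta$ from Lemma B.4 with $\eta=(D-1)/(40\ell_\Phi)$. Let $N$ be large and put $q=\lfloor(D-1)N/\ell_\Phi\rfloor$. A *cycle* consists of:

1. $q$ stages with pattern $\Phi$ and separation $L_\Phi$;
2. an idle stage;
3. a stage with pattern $\Sigma$ and separation $L_*$;
4. the thin stage;
5. an idle stage.

Repeat this cycle indefinitely. The idle stages have $\Lambda_j=1$, with exceptions chosen in Appendix D.2. By (C.1), those choices do not affect the following estimates.

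**The SDE.** Feed an adapted unit vector into parts 3 and 4. By Lemmas B.4, C.2 and C.3, its image has length at least $\delta/2$ with conditional probability at least $1-3\eta$. By (A.2), the length is always at least $e^{-3N}$. For large $N$, the conditional mean increase in log-length over a cycle is therefore at least

$$q-2+\log(\delta/2)-9\eta N\ge q/2.$$

**The ODE.** The logarithm of the norm of a cycle's matrix is bounded above by an adapted variable. For large $N$, its conditional mean is at most

$$-q+2+C_\Sigma+C\sqrt N\le-q/2.$$

For fixed $N$, the integral of $\sup_y\|H_s\|$ over a cycle is bounded uniformly over cycles. Thus all these increments are bounded, as is the effect of an incomplete cycle. The strong law for martingale differences applies. If $m(s)$ is the number of cycles completed by time $s$, then almost surely

$$\liminf_{s\to0}\frac{\log\|G(s,S)\|}{m(s)}\ge\frac q2\quad(\kappa=2),\qquad\limsup_{s\to0}\frac{\log\|G(s,S)\|}{m(s)}\le-\frac q2\quad(\kappa=1). \tag{D.1}$$

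The interval before the first complete cycle contributes one invertible matrix, which does not change these limits.

### D.2 Prescribing the Dimension

Define the entropy deficit

$$\mathcal E_j=2\log B_j-\operatorname{Ent}(\lfloor B_jx_0\rfloor).$$

Its increment in stage $j$ lies in $[0,2\log(B_{j+1}/B_j)]$. By the chain rule and (C.2), the increment also equals $\int\Theta_j\log\Theta_j+O(1)$. The argument for (C.2) covers idle stages too, for any $\Lambda_j$.

One cycle therefore increases the deficit by an amount between $N-O(1)$ and $2q\ell_\Phi+N+o(N)\le3N$. When its idle stages have $\Lambda_j=1$, it increases $\log B_j$ by $DN+o(N)$. These estimates also hold for finite products.

Group the cycles into batches, with $k$ cycles in batch $k$. Let $j_k$ be the last stage of that batch, which is idle. Put

$$\hat F_k=F_{j_k}\Big/\int F_{j_k},\qquad\Delta_k=\int\hat F_k\log\hat F_k,\qquad\Delta_0=0.$$

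These quantities depend only on stages before $j_k$. We choose the integer $\Lambda_{j_k}$ inductively so that

$$\log B_{j_k+1}=\frac{\Delta_k}{2-D}+O(1),\qquad\log\Lambda_{j_k}\ge\tfrac12(D-1)^2kN. \tag{D.2}$$

In the same induction we show that

$$k(N-o(N))\le\Delta_k-\Delta_{k-1}\le3kN+O(1). \tag{D.3}$$

Suppose both hold through batch $k$. On cells of side $1/B_{j_k+1}$, the function $\log F_{j_k}$ varies by $O(1/\Lambda_{j_k})$. Every continuation of the product thus gives these cells their $\hat F_k$-masses, up to a factor $1+O(1/\Lambda_{j_k})$. Their entropy is $O_D(k^2N)$, while $\Lambda_{j_k}$ is exponentially large in $kN$. Hence, for every continuation,

$$\mathcal E_{j_k+1}=\Delta_k+O(1). \tag{D.4}$$

For $k=0$, with $j_0=0$, this holds because $\mathcal E_1=O(1)$.

Apply (D.4) to the finite product $\hat F_{k+1}$. For that measure, $\mathcal E_{j_{k+1}}=\Delta_{k+1}+O(1)$, because its log-density varies by $O(1)$ on the corresponding cells. Summing the deficit increments gives (D.3) for $k+1$.

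The value of $\log\Lambda_{j_{k+1}}$ required by the first part of (D.2) is then at least

$$(k+1)N\Big(\frac1{2-D}-D-o(1)\Big)=(k+1)N\Big(\frac{(D-1)^2}{2-D}-o(1)\Big).$$

For large $N$, this gives the second part of (D.2) and closes the induction.

By (D.2) and (D.4), the limit measure satisfies $\operatorname{Ent}(\lfloor Bx_0\rfloor)=D\log B+O(1)$ at $B=B_{j_k+1}$. Consecutive values of $\log B$ have ratio tending to one. Grid entropy is monotone in $B$ up to an additive constant. Thus $\mu$ has information dimension $D$.

Finally, (D.2) and (D.3) give

$$\liminf_{s\to0}\frac{m(s)}{\log(1/\sqrt s)}\ge\frac{2-D}{3N}.$$

Together with (D.1), this proves the planar case with $c=1/(7\ell_\Phi)$. Lemma C.1 gives $\|H_s\|\le CN/s$ for $s\le s_1$. Since $\nabla\epsilon^*=-\sigma_tH_s/\alpha_t^2$, the Lipschitz claim follows.

### D.3 Higher Dimensions

Let $\tau=(D-1)/(d-1)\in(0,1)$. Let $\nu$ be the law of a number in $[0,1]$ whose binary digits are i.i.d. with entropy $\tau\log2$. Take the product of the planar example of dimension $1+\tau$ with $d-2$ copies of $\nu$. Its information dimension is $1+(d-1)\tau=D$.

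Both Jacobians are block diagonal. The planar block has exponents at least $c\tau(1-\tau)$ for the SDE and at most $-c\tau(1-\tau)$ for the ODE. These are the claimed values. It remains to bound the scalar ODE blocks, for which

$$G(s,S)=P_S\nu(y_S)/P_s\nu(y_s).$$

Fix $\varepsilon>0$ and let $s=4^{-k}$. Apply Hoeffding's inequality to the first $k$ digits and a Gaussian tail bound to the noise. Outside probability $O(e^{-c_\varepsilon k})$, the variable $y_s\sim P_s\nu$ lies in a fixed set of Lebesgue measure $O(2^{-k(1-\tau-\varepsilon)})$. Consequently,

$$\mathbb P\big(P_s\nu(y_s)<2^{k(1-\tau-2\varepsilon)}\big)=O(e^{-c_\varepsilon k}+2^{-\varepsilon k}).$$

Apply Borel–Cantelli, and use (A.2) between consecutive times $4^{-k}$. The upper exponent of each scalar block is almost surely at most $-(1-\tau)\le-c\tau(1-\tau)$. This proves Theorem 3.2. ∎

### D.4 Proof of Corollary 3.4

Under translation of the data by $z$, the process $x_t-\alpha_tz$ solves the untranslated equation with the same noise. At $z=0$ we therefore have

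$$a_x(T)=(J^\kappa_t)^\top b,\qquad a_z(T)=\alpha_tb-\alpha_T(J_t^\kappa)^\top b.$$

The ODE claim follows from $J_t^1\to0$.

For the SDE, let $u_k$ be a top left singular vector of $J^2_t$ at $\sigma_t=2^{-k}$. Then $|(J^2_t)^\top b|\ge\|J^2_t\|\,|\langle u_k,b\rangle|$. If $b$ is standard Gaussian and independent of the path, then $\mathbb P(|\langle u_k,b\rangle|<k^{-2})\le k^{-2}$. The claim follows from Borel–Cantelli, Fubini's theorem and Theorem 3.2. ∎
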